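# Minimax regret of prediction from label marginals for NDCG@k in extreme multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme multi-label classification (XMLC), a classifier returns a short ranking of labels taken from a very large set. Jasinska and Dembczyński showed that sorting by marginal probabilities is optimal for NDCG@k if the labels are conditionally independent or $k=1$, and asked how much it loses otherwise. We study this question for all rules, possibly randomized, that are given the exact joint distribution of every $t$ labels. We consider the minimax additive regret over all label distributions, with the number of labels allowed to be large relative to $k$ and $t$. As $k\to\infty$, this regret tends to $1$ for every fixed $t$. It is at least $1/4-o(1)$ however large $t$ is, and a randomized rule with $t=\lceil\sqrt k\rceil$ guarantees $1/4+o(1)$ for any number of labels. For $t=\lceil k^\alpha\rceil$ with fixed $0<\alpha<1/2$, the regret is $\max\{1/4,\ 1-2\alpha+\Theta(\alpha^2 2^{-1/(2\alpha)})\}+o(1)$.

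## 1 Problem statement

Let $\mathcal L=\{1,\dots,m\}$ be the set of labels. An instance $\boldsymbol x$ has a random label vector $\boldsymbol y\in\{0,1\}^m$ with $|\boldsymbol y|=\sum_j y_j$ relevant labels. All our statements concern the conditional risk, so we fix $\boldsymbol x$ and write $\mathbf P$ and $\mathbb E$ for probability and expectation given $\boldsymbol x$. A prediction is a ranking $\sigma=(\sigma(1),\dots,\sigma(k))$ of $k\le m$ distinct labels.

The *marginals of order at most $t$* are the numbers
$$\eta_T=\mathbf P(y_j=1\text{ for all }j\in T),\qquad T\subseteq\mathcal L,\ |T|\le t .$$
They determine the joint distribution of any $t$ labels, and the expectation of every polynomial in $\boldsymbol y$ of degree at most $t$. A *rule of order $t$* is any map $\boldsymbol h$ from these numbers to a distribution over rankings. We place no limit on its computation.

## 2 Performance measure

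Let $d_r=1/\log_2(r+1)$ and $D_n=d_1+\dots+d_n$. The *exposure vector* $\boldsymbol u$ of a ranking $\sigma$ has $u_{\sigma(r)}=d_r$ and zeros elsewhere. Then
$$DCG@k(\boldsymbol y,\sigma)=\boldsymbol u\cdot\boldsymbol y,\qquad NDCG@k(\boldsymbol y,\sigma)=\frac{\boldsymbol u\cdot\boldsymbol y}{I},\qquad I=D_{\min(k,|\boldsymbol y|)} .$$
Ratios with denominator $I$ are taken to be $0$ when $\boldsymbol y=\boldsymbol 0$. The *regret* of a rule is
$$\operatorname{reg}(\boldsymbol h,\mathbf P)=\max_\tau\mathbb E\,NDCG@k(\boldsymbol y,\tau)-\mathbb E_{\sigma\sim\boldsymbol h}\,\mathbb E\,NDCG@k(\boldsymbol y,\sigma).$$
We study the minimax regret
$$V_m(k,t)=\inf_{\boldsymbol h\text{ of order }t}\ \sup_{\mathbf P}\ \operatorname{reg}(\boldsymbol h,\mathbf P),\qquad V(k,t)=\sup_{m\ge k}V_m(k,t).$$

Jasinska and Dembczyński [4] showed that the expected NDCG@k of $\sigma$ is
$$\sum_{r=1}^k d_r\Delta_{\sigma(r)},\qquad\text{where }\Delta_j=\mathbb E[y_j/I]. \tag{1}$$
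Hence the Bayes classifier $\boldsymbol h^*_{N@k}$ sorts by $\Delta_j$; see also [9]. The classifier $\boldsymbol h^*_{D@k}$, which sorts by $\eta_{\{j\}}$, is a rule of order $1$. They proved that it is optimal for independent labels and for $k=1$, and left its regret in the general case open.

Related results show that normalization can reverse the comparison of two rankers [5], and that precision@k and recall@k call for different reductions [6]. Regret transfer between NDCG, AUC and accuracy is studied in [8]. The closest analysis in spirit is [11], which bounds the worst-case F-measure regret of particular rules, including the one that assumes independence. Our lower bounds apply to every rule of a given order.

We will often use that, for an absolute constant $C_0>0$,
$$\log_2(n+1)-C_0\le n/D_n\le\log_2(n+1). \tag{2}$$
Indeed, $0\le D_n-nd_n=\sum_{r<n}r(d_r-d_{r+1})\le\frac1{\ln2}\sum_{r<n}d_r^2=O(nd_n^2)$, where the last step follows by splitting the sum at $\sqrt n$.

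## 3 Marginals of high order

In this section we show that, for large $k$ and unboundedly many labels, the best guarantee obtainable from marginals is $1/4$.

The lower bounds use two distributions that marginals cannot tell apart. The existence of such pairs is the dual form [2] of the lower bound on the approximate degree of OR [7]. The version below adapts the construction of Špalek [10] and is proved in Appendix A.

**Lemma 1.** *Let $s,t\ge1$ and $R\ge4$ be integers. On any set of at least $sRt^2$ labels there are permutation-invariant distributions $Q_0,Q_1$ with the same marginals of order at most $t$, such that*
$$Q_0(|\boldsymbol y|=0)\ge1-4/R,\qquad Q_1(|\boldsymbol y|=s)\ge1-4/R,\qquad Q_1(|\boldsymbol y|=0)=0 .$$
*Under both distributions, $|\boldsymbol y|$ is always a multiple of $s$.*

This pair lets us change the normalizer $I$ on selected outcomes without changing the input of the rule.

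**Theorem 1.** *For integers $1\le n\le k$, $t\ge1$, $R\ge8n$ and $m\ge4k+kRt^2$,*
$$V_m(k,t)\ge\Big(1-\frac4R\Big)\frac1{4n}\Big(\frac{D_k}{D_{\lceil k/n\rceil}}-1\Big).$$

*Proof.* Put $s=\lceil k/n\rceil$ and form $2n$ disjoint blocks of $s$ labels. They use at most $4k$ labels. Call the remaining labels the pool, and apply Lemma 1 to the pool with $k$ in place of $s$.

For a set $G$ of $n$ blocks, define $\mathbf P_G$ as follows. Draw one of the $2n$ blocks uniformly. Its labels are relevant, and those of the other blocks are not. Draw the pool from $Q_0$ if the block is in $G$, and from $Q_1$ otherwise. Given the block, the marginals of order at most $t$ do not depend on $G$. Thus a rule of order $t$ has the same output distribution for all $G$.

Whenever a pool label is relevant, $I=D_k$. Labels of blocks outside $G$ and inside $G$ therefore have $\Delta_j$ equal to, respectively,
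$$\Delta^-=\frac1{2nD_k},\qquad \Delta^+=\Delta^-+\frac{Q_0(|\boldsymbol y|=0)}{2n}\Big(\frac1{D_s}-\frac1{D_k}\Big).$$
A pool label has the same marginal probability as under $Q_0$, so its value is $\Delta_j\le4/(RD_k)\le\Delta^-$.

The blocks of $G$ contain at least $k$ labels, so by (1) the optimum is $D_k\Delta^+$. For a uniformly random $G$, every $\Delta_j$ has mean at most $(\Delta^++\Delta^-)/2$. The mean regret of any rule is thus at least $D_k(\Delta^+-\Delta^-)/2$, which gives the claim. □

These distributions are sparse: with probability at least $1-4/R$, at most $2k$ labels are relevant.

The matching rule rests on a simple observation. The logarithms of NDCG and DCG differ by $\ln I$, which does not depend on the ranking, so a logarithmic objective can be maximized without knowing $I$. The first-order optimality condition for such objectives is familiar from log-optimal portfolios [1] and proportionally fair budgeting [3]. To use only marginals, we replace the derivative of the logarithm with a polynomial. Put
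$$\varepsilon_t=\tan^2\frac{\pi}{2t+2},\qquad\text{so that }\varepsilon_t=\Theta(t^{-2})\text{ and }\varepsilon_t\le3/t^2 .$$

**Lemma 2.** *For every integer $t\ge1$ and every $B>0$ there is a polynomial $\phi_B$ of degree at most $t-1$ such that, for $0\le z\le B$,*
$$\frac1{z+\varepsilon_tB}\le\phi_B(z)\le\frac{t^2}B,\qquad z\phi_B(z)\le1 .$$

The proof is a standard Chebyshev construction, given in Appendix B.

**Theorem 2.** *For all $m\ge k\ge1$ and $t\ge1$, there is a randomized rule of order $t$ whose regret on every distribution is at most*
$$c=\frac14\Big(1-\frac1{D_k}\Big)(1+\varepsilon_tD_k).$$

*Proof.* Let $\phi=\phi_{D_k}$, let $\Phi$ be an antiderivative of $\phi$, and let $K$ be the convex hull of the exposure vectors. The rule chooses $\boldsymbol v\in K$ maximizing
$$\mathbb E\big[\boldsymbol v\cdot\boldsymbol y/D_k+c\,\Phi(\boldsymbol v\cdot\boldsymbol y)\big]$$
and outputs a random ranking with mean exposure vector $\boldsymbol v$. The expression in brackets has degree at most $t$ in $\boldsymbol y$, so the rule has order $t$.

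Let $\boldsymbol u$ be the exposure vector of an optimal ranking, and write $a=\boldsymbol u\cdot\boldsymbol y$ and $b=\boldsymbol v\cdot\boldsymbol y$. The derivative of the objective at $\boldsymbol v$ in the direction $\boldsymbol u-\boldsymbol v$ is nonpositive, that is, $\mathbb E[(a-b)(1/D_k+c\phi(b))]\le0$. Hence the regret $\mathbb E[(a-b)/I]$ is at most $\mathbb E\Lambda$, where
$$\Lambda=(a-b)\Big(\frac1I-\frac1{D_k}-c\phi(b)\Big)$$
for $\boldsymbol y\neq\boldsymbol 0$, and $\Lambda=0$ otherwise. We show that $\Lambda\le c$ for every $\boldsymbol y\ne\boldsymbol 0$.

Put $\theta=1-1/D_k$ and $\rho=\varepsilon_tD_k$, so that $\theta(1+\rho)=4c$. Since $1\le I\le D_k$, we have $0\le1/I-1/D_k\le\theta/I$. If $a\le b$, then $\Lambda\le c\,b\phi(b)\le c$.

Suppose that $a>b$ and $\Lambda>0$, and put $w=(b+\rho)/I$. Using $a\le I$ and $I\ge1$,
$$\Lambda\le(I-b)\Big(\frac\theta I-\frac c{b+\rho}\Big)\le(1+\rho-w)\Big(\theta-\frac cw\Big)=5c-\theta w-\frac{c(1+\rho)}w .$$
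The two subtracted terms sum to at least $2\sqrt{c\theta(1+\rho)}=4c$. □

The two theorems meet as $k$ grows.

**Corollary 1.** *For $k\ge3$ and uniformly in $t\ge\sqrt k$,*
$$V(k,t)=\frac14+O\Big(\frac{\log\log k}{\log k}\Big).$$
*The lower bound holds for every $t\ge1$, already with $O(kt^2\log k)$ labels.*

*Proof.* In Theorem 1 take $n=\lceil\ln k\rceil$ and $R=8n$. With $s=\lceil k/n\rceil$, (2) gives
$$\frac{D_k}{nD_s}\ge\frac k{k+n}\cdot\frac{\log_2(s+1)-C_0}{\log_2(k+1)}=1-O\Big(\frac{\log\log k}{\log k}\Big).$$
In Theorem 2, $t\ge\sqrt k$ gives $\varepsilon_tD_k\le3D_k/k=O(1/\log k)$. □

The obstruction is already present at small cutoffs. Taking $n=k$ and $R\to\infty$ in Theorem 1, and $t\to\infty$ in Theorem 2, gives
$$\frac{D_k-1}{4k}\le\inf_tV(k,t)\le\frac{D_k-1}{4D_k}. \tag{3}$$
For $k=1$ both sides vanish, in agreement with [4]. For $k=2,3,5$ the infimum lies in $[0.078,0.097]$, $[0.094,0.133]$ and $[0.097,0.166]$, respectively.

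The proofs of Theorems 1 and 2 work for any discounts $1=d_1\ge\dots\ge d_k>0$. With constant discounts, the measure is the number of hits divided by $\min(k,|\boldsymbol y|)$. In that case (3) gives the exact value $\frac14(1-\frac1k)$ for every $k$.

## 4 Approximating $\boldsymbol h^*_{N@k}$ by rules of low order

We now describe how the regret falls from $1$ to $1/4$ as the order grows to $\sqrt k$.

### 4.1 Lower bound

At low orders, Lemma 1 can also hide which labels are worth predicting. A group of $k$ labels can contain almost $k/t^2$ relevant ones and yet have the marginals of a group that is usually empty. Because the discount decays slowly, predicting this group earns NDCG@k close to $\log(k/t^2)/\log k$.

**Theorem 3.** *(a) For $k\ge3$, $t\ge1$ and $m\ge k\lceil\ln k\rceil$,*
$$V_m(k,t)\ge1-\frac{2\log t}{\log k}-O\Big(\frac{\log\log k}{\log k}\Big).$$
*(b) For fixed $0<\alpha<1/2$ and every integer $N\ge1$,*
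$$\liminf_{k\to\infty}V(k,\lceil k^\alpha\rceil)\ge1-2\alpha+\frac1N\Big(2\alpha-\frac{D_N}N\Big).$$

The proof is given in Appendix C. Part (a) with $t=1$ answers the question of [4] for large $k$: the worst-case regret of $\boldsymbol h^*_{D@k}$ tends to $1$, the largest possible value. The same is true of every rule of order $k^{o(1)}$.

### 4.2 Upper bound

The bound of Theorem 2 is vacuous for $t=\lceil k^\alpha\rceil$ with $\alpha<1/2$ and large $k$. In Appendix D we apply the logarithmic objective at many list lengths and obtain the following.

**Theorem 4.** *For fixed $0<\alpha<1/2$,*
$$\limsup_{k\to\infty}V(k,\lceil k^\alpha\rceil)\le\max\{\tfrac14,\ 1-2\alpha+\delta\},\qquad\delta=\alpha^2\min\{1,\ 24\cdot2^{-1/(2\alpha)}\}.$$

In particular, the limit superior is at most $(1-\alpha)^2$. The term $\delta$ is necessary, up to a constant factor.

**Corollary 2.** *There is an absolute constant $c_1>0$ such that, for every fixed $0<\alpha<1/2$, all limit points of $V(k,\lceil k^\alpha\rceil)$ as $k\to\infty$ lie between*
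$$\max\{\tfrac14,\ 1-2\alpha+c_1\alpha^22^{-1/(2\alpha)}\}\quad\text{and}\quad\max\{\tfrac14,\ 1-2\alpha+24\,\alpha^22^{-1/(2\alpha)}\}.$$

*Proof.* Put $\gamma=2\alpha$ and take $N=\lceil2^{1/\gamma+C_0+1}\rceil$ in Theorem 3(b). By (2), $D_N/N\le\gamma/(1+\gamma)$. Therefore
$$\frac1N\Big(\gamma-\frac{D_N}N\Big)\ge\frac{\gamma^2}{2N}\ge2^{-C_0-3}\gamma^22^{-1/\gamma}.$$
The rest follows from Corollary 1 and Theorem 4. □

### 4.3 Remaining questions

Corollary 2 determines the correction to $1-2\alpha$ only up to a constant factor. It therefore does not locate the exponent at which the regret first reaches $1/4$. Theorem 3(b) with $N=5$ and Corollary 1 place this exponent between $0.39$ and $0.5$. We have also not closed the gap in (3) for fixed $k\ge2$. Our upper bounds use exact marginals and randomization, and we make no claim about their computational cost.

## A Distributions with equal marginals

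*Proof of Lemma 1.* Lagrange interpolation at the points $Ri^2$, $0\le i\le t$, gives coefficients $\ell_i$ such that
$$f(1)=\sum_{i=0}^t\ell_if(Ri^2) \tag{4}$$
for every polynomial $f$ of degree at most $t$. Here $\ell_0=\prod_{j=1}^t(1-1/(Rj^2))>0$. For $i\ge1$,
$$|\ell_i|\le\frac1{Ri^2}\prod_{\substack{1\le j\le t\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{Ri^2}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac2{Ri^2}.$$
Thus $\sum_{i\ge1}|\ell_i|\le4/R$.

Write $\ell_i^\pm$ for the positive and negative parts of $\ell_i$. Taking $f=1$ in (4) shows that $Z:=\sum_i\ell_i^+=1+\sum_i\ell_i^-$, so $1\le Z\le1+4/R$. Define two random integers:

- $X_0$ equals $Ri^2$ with probability $\ell_i^+/Z$.
- $X_1$ equals $1$ with probability $1/Z$, and $Ri^2$ with probability $\ell_i^-/Z$.

By (4), their first $t$ moments agree. The events $X_0=0$ and $X_1=1$ each have probability at least $1-4/R$. Since $\ell_0>0$, the variable $X_1$ is never $0$.

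Let $n\ge sRt^2$ be the number of labels. Under $Q_e$, $e\in\{0,1\}$, draw $X_e$ and make a uniformly random set of $sX_e$ labels relevant. Then $\eta_T=\mathbb E\binom{sX_e}{|T|}\big/\binom n{|T|}$, which does not depend on $e$ when $|T|\le t$. □

## B Polynomial weights

*Proof of Lemma 2.* Write $\varepsilon=\varepsilon_t$. The inequality $\cos z\ge1-2z/\pi$ on $[0,\pi/2]$ gives $\pi/(2t+2)\le\sqrt\varepsilon\le\pi/(2t)$, which justifies the estimates of $\varepsilon_t$ in Section 3.

Let $p$ be the polynomial of degree $t+1$ such that
$$p(z)=\sin^2((t+1)\xi)\quad\text{whenever}\quad\frac{z+\varepsilon}{1+\varepsilon}=\sin^2\xi .$$
Then $p(-\varepsilon)=0$, $p(0)=1$, and $0\le p\le1$ on $[0,1]$. Hence $q(z)=\varepsilon p(z)/(z+\varepsilon)$ is a polynomial of degree $t$ with $q(0)=1$ and $0\le q(z)\le\varepsilon/(z+\varepsilon)$ on $[0,1]$.

Set $\phi_B(z)=(1-q(z/B))/z$. This is a polynomial of degree $t-1$. The bounds on $q$ give $\phi_B(z)\ge1/(z+\varepsilon B)$ and $z\phi_B(z)\le1$.

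Markov's inequality states that a polynomial of degree $t$ mapping $[0,1]$ into $[0,1]$ has derivative at most $t^2$ in absolute value there. Applied to $q$, it gives $\phi_B\le t^2/B$. □

## C Lower bound for low orders

*Proof of Theorem 3.* Put $M=\lceil\ln k\rceil$, $R=M^2$ and $s=\lfloor k/(Rt^2)\rfloor$. If $s=0$, then (a) is trivial, so assume $s\ge1$. Form $M$ groups of $k$ labels, and apply Lemma 1 to each group. Labels not used in the construction are never relevant.

(a) For a group $g$, let $\mathbf P_g$ draw group $g$ from $Q_1$ and every other group from $Q_0$, independently. The marginals of order at most $t$ do not depend on $g$.

The distribution $\mathbf P_g$ is within total variation distance $4M/R=4/M$ of the idealized distribution whose relevant labels form a uniformly random $s$-subset of group $g$. Passing to the idealized distribution changes the expected NDCG@k of any ranking by at most $4/M$.

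Under the idealized distribution, listing group $g$ earns $A=sD_k/(kD_s)\le1$. Any fixed ranking earns at most $A/M$ on average over $g$. Every rule therefore has regret at least $A-9/M$ on some $\mathbf P_g$. By (2),
$$A\ge\frac{\log_2(s+1)-C_0}{\log_2(k+1)},$$
and $s+1\ge k/(M^2t^2)$ proves (a).

(b) Add $N$ special labels. For a special label $i$ and a group $g$, define $\mathbf P_{i,g}$ as follows. Exactly one special label $J$, chosen uniformly, is relevant. If $J=i$, draw all groups independently from $Q_0$. Otherwise draw the groups from $\mathbf P_g$.

Given $J$, the marginals of order at most $t$ do not depend on $(i,g)$. As in (a), at a cost of $8/M=o(1)$ we may evaluate rankings under an idealized distribution. Its relevant set is $\{i\}$ if $J=i$. Otherwise it consists of $J$ and a uniformly random $s$-subset of group $g$.

Now $s=k^{1-2\alpha-o(1)}$. The ranking that lists $i$ and then $k-1$ labels of group $g$ earns
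$$\frac1N+\Big(1-\frac1N\Big)\frac{s(D_k-1)}{kD_{s+1}}=\frac1N+\Big(1-\frac1N\Big)(1-2\alpha)+o(1).$$

Consider any fixed ranking and average over $(i,g)$. The special labels have total exposure at most $D_N$, so the event $J=i$ contributes at most $D_N/N^2$. The event $J\ne i$ contributes at most $1/D_{s+1}+1/M=o(1)$. Subtracting proves (b). □

## D Upper bound for low orders

*Proof of Theorem 4.* Put $\gamma=2\alpha$ and $\beta=1-\gamma$, so that
$$\delta=\gamma^2\min\{1/4,\ 6\cdot2^{-1/\gamma}\}\le1/4.$$
Let $t=\lceil k^\alpha\rceil$ and $t'=\lfloor t/2\rfloor$. We use Lemma 2 with $t'$ in place of $t$, and write $\varepsilon=\varepsilon_{t'}=\Theta(k^{-\gamma})$. Throughout, $k$ is large, and each $o(1)$ is bounded by a quantity that depends only on $k$ and $\alpha$.

### D.1 The rule

We use the following step several times. Let $K\subset[0,\infty)^m$ be nonempty, compact and convex, with coordinate sums at most $B$. Let $\chi$ be a polynomial in $\boldsymbol y$ of degree at most $t'$ that is nonnegative on $\{0,1\}^m$. Choose $\boldsymbol v\in K$ maximizing $\mathbb E[\chi\,\Phi_B(\boldsymbol v\cdot\boldsymbol y)]$, where $\Phi_B'=\phi_B$. This needs only marginals of order at most $2t'\le t$. The first-order condition and Lemma 2 give
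$$\mathbb E[\chi\,\phi_B(\boldsymbol v\cdot\boldsymbol y)\,\boldsymbol u\cdot\boldsymbol y]\le\mathbb E[\chi\,\phi_B(\boldsymbol v\cdot\boldsymbol y)\,\boldsymbol v\cdot\boldsymbol y]\le\mathbb E\chi\qquad\text{for all }\boldsymbol u\in K. \tag{5}$$

Put $L=\lceil\ln k\rceil$, $\lambda=\ln\ln k$, $\nu=\lfloor\sqrt\lambda\rfloor$, and $\kappa_i=\lceil\exp(\lambda^{i+1})\rceil$ for $0\le i\le\nu$. The rule draws $i$ uniformly from $\{1,\dots,\nu\}$ and sets $H=\kappa_i^2$. Uniformly in $i$,
$$\ln L=o(\ln H),\qquad\ln\kappa_{i-1}=o(\ln\kappa_i),\qquad H=k^{o(1)} . \tag{6}$$
We condition on $i$ until the end of the proof. The ranking has three parts.

*Shortlists.* For each power of two $n\le k/L$, apply (5) with $\chi=1$, $B=n$ and $K=\{\boldsymbol v\in[0,1]^m:\sum_jv_j\le n\}$. Let $W_n$ consist of the $n$ labels with the largest scores $\mathbb E[y_j\phi_n(\boldsymbol v\cdot\boldsymbol y)]$. By (5) these scores sum to at most $1$. Since $\boldsymbol v\cdot\boldsymbol y\le|\boldsymbol y|$, it follows that
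$$\mathbb E\Big[\frac{y_j}{|\boldsymbol y|+\varepsilon n}\Big]\le\frac1n\qquad\text{for }j\notin W_n. \tag{7}$$
The union $W$ of the shortlists has at most $2k/L$ labels.

*Tail.* From now on, let $B=k-H-\lceil2k/L\rceil=(1-o(1))k$ and $\rho=\varepsilon B=\Theta(k^\beta)$. Apply (5) with weight $1$ to
$$K_{\rm tail}=\Big\{\boldsymbol v\in[0,1]^m:\ \sum_jv_j\le B,\ \ v_j=0\text{ for }j\in W\Big\}.$$
The maximizer $\boldsymbol v$ is the mean indicator vector of a random set $C$ of at most $B$ labels outside $W$. Write $b=\boldsymbol v\cdot\boldsymbol y$, and from now on let $\chi=1-b\phi_B(b)$. This polynomial has degree at most $t'$, and Lemma 2 gives
$$0\le\chi\le\frac\rho{b+\rho},\qquad1-\chi\le\frac{3b}\rho . \tag{8}$$

*Head.* Apply (5), with this weight $\chi$ and with $H$ in place of $B$, to the convex hull of the exposure vectors of lists of length $H$. Draw a list whose mean exposure vector is the maximizer $\boldsymbol v^0$. Write $b_0=\boldsymbol v^0\cdot\boldsymbol y$.

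The rule outputs the head, then $W_1,W_2,W_4,\dots$, and then $C$. It skips repeated labels and pads the list to length $k$.

Fix an optimal ranking $\tau$. Let $\Gamma(\boldsymbol y)$ be the NDCG@k of $\tau$ minus the mean NDCG@k of the output on $\boldsymbol y$. We must bound $\mathbb E\Gamma$. Write $s=|\boldsymbol y|$.

### D.2 The head

Let $a_0=\sum_{r\le\kappa_i}d_ry_{\tau(r)}$ and $z=(\gamma a_0-b_0)_+/I\in[0,1]$. We claim that
$$\mathbb E[\chi z]\le\delta\,\mathbb E\chi+o(1). \tag{9}$$
Write $\phi=\phi_H(b_0)$ and $\rho_0=\varepsilon H=o(1)$, so that $\phi\ge1/(b_0+\rho_0)$. We prove (9) for each of the two terms in the definition of $\delta$.

For $\boldsymbol y\ne\boldsymbol0$, the inequality of arithmetic and geometric means and $a_0\le I$ give
$$\frac{b_0+\rho_0}I+\frac{\gamma^2}4\cdot\frac{a_0}{b_0+\rho_0}\ge\gamma\sqrt{a_0/I}\ge\frac{\gamma a_0}I .$$
Thus $z\le\frac{\gamma^2}4\phi a_0+\rho_0$. Applying (5) to the first $H$ positions of $\tau$ gives $\mathbb E[\chi\phi a_0]\le\mathbb E\chi$. This proves (9) with the constant $\gamma^2/4$.

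The other constant is smaller only if $\gamma<1/2$, so assume this. If $z>0$, then $b_0+\rho_0\le(\gamma+\rho_0)I$, and hence $1/I\le(\gamma+\rho_0)\phi$. With $p_j=\mathbb E[\chi\phi y_j]\ge0$, we obtain
$$\mathbb E[\chi z]\le(\gamma+\rho_0)\sum_{r\le\kappa_i}p_{\tau(r)}\big(\gamma d_r-v^0_{\tau(r)}\big)_+ . \tag{10}$$
By convexity, it suffices to bound this sum with $\boldsymbol v^0$ replaced by the exposure vector of any head list that has positive probability.

By (5), $\boldsymbol v^0$ maximizes $\boldsymbol p\cdot\boldsymbol u$ over the convex hull, with value at most $\mathbb E\chi$. Each such list is then also a maximizer, so it contains $H$ labels with the largest $p_j$, in nonincreasing order of $p_j$. Its $n$-th label therefore has $p_j\le\mathbb E\chi/D_n$, and an unlisted label has $p_j\le\mathbb E\chi/D_H$.

Unlisted labels contribute at most $\kappa_i/D_H=o(1)$ to the sum. Suppose that $\tau(r)$ is listed at position $n$ with $d_n<\gamma d_r$. Write $n+1=(r+1)^{1/\gamma}2^\xi$ with $\xi>0$. Then
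$$\frac{\gamma d_r-d_n}{D_n}\le\frac{\gamma d_r/d_n-1}n=\frac{\gamma d_r\xi}n\le2\gamma\,\xi2^{-\xi}(r+1)^{-1/\gamma}\le2\gamma(r+1)^{-1/\gamma}.$$
For $\gamma<1/2$, comparison with an integral gives $\sum_{r\ge1}(r+1)^{-1/\gamma}\le3\cdot2^{-1/\gamma}$. The sum in (10) is thus at most $6\gamma2^{-1/\gamma}\mathbb E\chi+o(1)$, and (9) follows.

### D.3 The shortlists and the tail

Call a rank $r$ *middle* if $H<r\le k/L^5$, and *late* if $k/L^5<r\le k$. For a middle rank, let $n(r)$ be the power of two in $[rL^3,2rL^3)$. Note that $n(r)\le2k/L^2\le k/L$.

A middle rank is *covered* if $\tau(r)\in W_{n(r)}$, and a late rank is covered if $\tau(r)\in W$. The label of a covered rank is output at position at most $H+2n(r)$ or $k$, respectively. Both numbers are at most $rL^5$, so by (6) this label receives exposure at least $(1-o(1))d_r$.

Let $\mu(\boldsymbol y)$ be the sum of $d_ry_{\tau(r)}/I$ over the uncovered middle ranks with $\varepsilon n(r)\le s$. If $s>k$, then $\mu\le1/(L^5d_k)=o(1)$. If $s\le k$, each of these ranks satisfies
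$$\frac1I\le\frac1{sd_k}\le\frac2{d_k(s+\varepsilon n(r))}.$$
By (7),
$$\mathbb E\mu\le\frac2{d_k}\sum_{r\le k}\frac1{rL^3}+o(1)=o(1). \tag{11}$$
An uncovered middle rank that is not counted in $\mu$ satisfies
$$s<\varepsilon n(r)\le\min\{2\varepsilon L^3r,\ \rho/L\}. \tag{12}$$

Finally, let $T$ be the set of labels at uncovered late ranks, and put $a=\frac Bk\sum_{j\in T}y_j$. Since $\frac Bk\boldsymbol 1_T\in K_{\rm tail}$, (5) gives
$$\mathbb E[(a-b)\phi_B(b)]\le0. \tag{13}$$

### D.4 Combining the estimates

By (9), (11) and (13), we have $\mathbb E\Gamma\le\mathbb E\Lambda+o(1)$, where
$$\Lambda=\Gamma-\mu-\chi z+\delta\chi-\tfrac14(a-b)\phi_B(b).$$
The last term, including its sign, is at most $(1-\chi)/4$. If $s\le\rho/L$, then $b\le s$ and (8) give $\chi=1-o(1)$. For $s=0$ we have $\Lambda=\delta$. For $s\ge1$ we consider four cases, noting that $\kappa_i^3<\rho/L$ and $\rho L<k$.

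*Case 1: $s\le\kappa_{i-1}^3$.* The ranks after $\kappa_i$ contribute at most $sd_{\kappa_i}/D_s\le d_{\kappa_i}/d_s=o(1)$ to the NDCG@k of $\tau$. Hence
$$\Gamma\le(a_0-b_0)/I+o(1)\le\beta+z+o(1),$$
and $\Lambda\le\beta+\delta+o(1)$.

*Case 2: $\kappa_{i-1}^3<s\le\kappa_i^3$.* Here we use only $\Lambda\le2$.

In the remaining cases, the first $H$ ranks of $\tau$ contribute at most $H/D_{\kappa_i^3}=o(1)$. The labels of covered ranks add only $o(1)$ to $\Gamma$, because the output gives them almost the same exposure or more.

*Case 3: $\kappa_i^3<s\le\rho/L$.* Every uncovered rank not counted in $\mu$ satisfies $s\le2\varepsilon L^4r$. For middle ranks this follows from (12), and for late ranks from $s\le\varepsilon k/L$. Since $r\le k$, we get
$$s\le rk^{-\gamma+o(1)}\le r^{\beta+o(1)},\qquad\text{so}\qquad d_r\le(\beta+o(1))d_s .$$
At most $s$ of these ranks hold relevant labels, and $I\ge sd_s$. Therefore $\Gamma\le\beta+\mu+o(1)$, and again $\Lambda\le\beta+\delta+o(1)$.

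*Case 4: $s>\rho/L$.* By (12), all uncovered middle ranks are counted in $\mu$. Put $S=I/d_k$, so that $a\le\min(s,k)\le S$. Late ranks have $d_r=(1+o(1))d_k$, so the uncovered ones contribute at most $a/S+o(1)$ to the NDCG@k of $\tau$. The set $C$ contains no label of a covered rank, and it earns the rule at least $b/S$ on average. Thus $\Gamma\le(a-b)/S+\mu+o(1)$, and
$$\Lambda\le\delta\chi+G+o(1),\qquad G=(a-b)\Big(\frac1S-\frac{\phi_B(b)}4\Big).$$
If $G\le0$, then $\Lambda\le1/4+o(1)$. Otherwise one of the following holds.

- If $a\le b$, then $G\le(1-\chi)/4$, so $\delta\chi+G\le1/4$.
- If $a>b$ and $s\le\rho L$, then $G\le s/S\le d_k/d_s\le\beta+o(1)$, so $\Lambda\le\beta+\delta+o(1)$.
- If $a>b$ and $s>\rho L$, then $S\ge\rho L$. Put $w=(b+\rho)/S$. As $G>0$ and $\phi_B(b)\ge1/(b+\rho)$, we have $w>1/4$. Then (8) gives $\chi\le4/L$, and
$$G\le\Big(1+\frac1L-w\Big)\Big(1-\frac1{4w}\Big)\le\frac1L+\frac54-w-\frac1{4w}\le\frac1L+\frac14 .$$
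So $\Lambda\le1/4+o(1)$.

For each $i$ we have shown that
$$\mathbb E\Gamma\le\max\{\tfrac14,\ \beta+\delta\}+2\,\mathbf P\big(\kappa_{i-1}^3<|\boldsymbol y|\le\kappa_i^3\big)+o(1).$$
The events on the right are disjoint for different $i$. Averaging over $i$ bounds the middle term by $2/\nu=o(1)$. The resulting bound does not depend on $m$ or $\mathbf P$, which proves the theorem. □
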